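# Near-Optimal Gradient Complexity of Differentially Private Nonconvex Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction is used in differentially private (DP) Euclidean and Riemannian optimization to save gradient evaluations. Existing bounds on how far privacy limits these savings either require all gradient information to be privatized or reflect the cost of estimating a single mean. We prove nearly tight lower bounds for first-order oracle algorithms whose output alone is private, for $\epsilon\le\log n$ and $\delta\le n^{-1.1}$. Consider an average of $n$ Lipschitz and smooth losses on $\mathbb R^d$, with all problem constants equal to one. If $1/n\le\alpha\le1/\mathrm{polylog}(nd)$ and $d\ge\alpha^{-2}$, then finding an $\alpha$-stationary point privately takes $\widetilde\Omega(\sqrt d/\alpha^2)$ oracle calls, against $O(\alpha^{-3})$ without privacy. Under a local Polyak–Łojasiewicz condition with condition number $\kappa$, the bound is $\widetilde\Omega(\kappa\sqrt d)$ in an explicit range of $\kappa$. This second bound holds on every complete Riemannian manifold at small enough scale. Given enough samples, a variance reduced method matches both bounds up to logarithmic factors in high dimension, with no dependence on curvature.

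## 1 Introduction

Gradient perturbation is the usual way to optimize under differential privacy (Bassily et al., 2014). Han et al. (2022) brought it to Riemannian manifolds by adding Gaussian noise in tangent spaces. Its cost has two parts, drawing the noise and evaluating gradients. Utpala et al. (2023) made the first part cheap by transporting noise isometrically. For the second they proposed a private variance reduced method, DP-RSVRG, following Wang et al. (2017). This leaves open how few gradient evaluations a private method can use.

Without privacy, variance reduced methods find stationary points with a number of gradient evaluations that does not depend on the dimension (Zhang et al., 2016; Fang et al., 2018). A private gradient estimate, in contrast, needs a batch of about $\sqrt d$ records. But a private algorithm need not form private gradient estimates. It could run a fast non-private solver and protect only the result, as is done for smooth convex losses (Feldman et al., 2020). The output has only $d$ coordinates, so it is not evident that one must pay $\sqrt d$ more than once.

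We show that for nonconvex losses in high dimension, the $\sqrt d$ is paid as many times as gradient descent takes steps. Our contributions are the following.

1. **Lower bounds.** For Lipschitz and smooth losses on $\mathbb R^d$, we prove a lower bound that equals $\widetilde\Omega(\sqrt d/\alpha^2)$ for unit constants and $d\ge\alpha^{-2}$ (Theorem 1). We prove its analogue under a local Polyak–Łojasiewicz (PL) condition on any complete manifold, at scales where the manifold is nearly flat (Theorem 2). The algorithm may hide its state and choose records and query points freely.
2. **Matching algorithm.** A subsampled Riemannian version of the tree-based method of Arora et al. (2023) attains these bounds in the range given in Section 5.3. For example, take $d=n$, $\epsilon=1$, and the accuracy $\alpha=\widetilde\Theta(n^{-1/3})$ reached by Arora et al. The optimal gradient complexity is then $\widetilde\Theta(n^{7/6})$, whereas $O(n)$ calls suffice without privacy.

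**Organization.** Section 2 fixes the model and reviews earlier work. Section 3 states the lower bounds, and Section 4 constructs the hard loss. Section 5 gives the algorithm and compares the bounds. Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries and related work

**Function classes.** Let $\mathcal M$ be a complete connected Riemannian manifold of dimension $d$. We write $\mathrm{PT}^{w'\to w}$ for parallel transport along a minimizing geodesic. The objective is
$$F(w)=\frac1n\sum_{i=1}^n f(w;z_i),\qquad F^*=\inf F .$$

**Assumption 1.** *Every $f(\cdot;z)$ is $L_0$-Lipschitz and $L$-smooth on $\mathcal M$. The latter means $\|\operatorname{grad}f(w;z)-\mathrm{PT}^{w'\to w}\operatorname{grad}f(w';z)\|\le L\operatorname{dist}(w,w')$.*

We study two problems, each with a starting point $w_0$.

- **Stationarity.** Given $F(w_0)-F^*\le\Delta$, find $w$ with $\|\operatorname{grad}F(w)\|\le\alpha$. Here we set $\kappa=L\Delta/\alpha^2$.
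- **PL minimization.** Given that $F-F^*\le\tau\|\operatorname{grad}F\|^2$ on the closed ball of radius $4\sqrt{\tau(F(w_0)-F^*)}$ around $w_0$, find $w$ with $F(w)-F^*\le\tau\alpha^2$. Here we set $\kappa=L\tau$.

In both cases $\kappa$ is the iteration count of gradient descent up to logarithms, and we put $q=L_0/\alpha$. Assuming the PL condition on a ball follows Menart et al. (2024).

**Private oracle algorithms.** An incremental first-order oracle (IFO) maps $(i,w)$ to the value and gradient of $f(\cdot;z_i)$ at $w$.

**Definition 1.** *An IFO algorithm knows $\mathcal M$, $w_0$ and the numerical parameters. It sees the loss and the data only through at most $Q$ IFO calls. It is $(\epsilon,\delta)$-DP if, for every loss satisfying Assumption 1, all datasets $Z,Z'$ differing in one record, and all events $\mathcal S$,*
$$\mathbb P[w^{\rm priv}(Z)\in\mathcal S]\le e^\epsilon\,\mathbb P[w^{\rm priv}(Z')\in\mathcal S]+\delta .$$
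*It solves a problem if it succeeds with probability at least $2/3$ on every instance.*

**Lower bounds on gradient complexity.** Non-private bounds for stationary points are due to Carmon et al. (2020) and Arjevani et al. (2023). Peng et al. (2026) treat nonconvex and PL finite sums with individually smooth losses.

The closest work is by Menart & Nikolov (2025), on excess risk $\alpha$ for convex losses. For nonsmooth losses they prove $\Omega(\min\{\sqrt d/\alpha^2,d/\log(1/\alpha)\})$, assuming that the optimizer receives only privatized messages about gradients. Without that assumption they prove $\widetilde\Omega(\sqrt d/\alpha+\min\{\alpha^{-2},n\})$ for smooth losses, using mean estimation. Blocki et al. (2024) also separate privacy from sublinear time, for a data release problem. These last two arguments bound how much of the data must be read. We know of no earlier bound showing that privacy of the output alone forces an optimizer to make polynomially many passes over the data.

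**Notation.** The letters $C,c$ denote positive absolute constants that may change from line to line. Euclidean norms are written $|\cdot|$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(nd/\delta)$.

## 3 Lower bounds for private optimization

In this section $\Lambda=C\log^C(nd)$ for a sufficiently large absolute constant $C$, and we assume
$$\epsilon\le\log n,\qquad\delta\le n^{-1.1},\qquad n\ge q,\qquad\min\{q,\kappa,d\}\ge\Lambda.\tag{1}$$

**Theorem 1** (Stationary points). *Suppose that (1) holds. Every $(\epsilon,\delta)$-DP IFO algorithm that solves the stationarity problem on $\mathbb R^d$ under Assumption 1 has*
$$Q\ge\frac{\sqrt d}{\Lambda}\min\{\kappa,\ q\sqrt d,\ q^3\}.\tag{2}$$
*In particular, $Q\ge\sqrt d/(\Lambda\alpha^2)$ when $L=L_0=\Delta=1$ and $d\ge\alpha^{-2}$.*

**Definition 2.** *A $\rho$-chart at $w_0$ is a diffeomorphism $\varphi$ from a neighborhood of $w_0$ onto the open ball of radius $\rho$ in $\mathbb R^d$ such that $\varphi(w_0)=0$, the singular values of $\mathrm D\varphi$ lie in $[1/2,2]$, and $\|\operatorname{Hess}\varphi\|\le1/\rho$.*

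Normal coordinates give a $\rho$-chart on any manifold for small $\rho$. On the unit sphere and in hyperbolic space, $\rho$ can be an absolute constant. On $\mathbb R^d$ it is arbitrary.

**Theorem 2** (Riemannian PL condition). *Suppose that (1) holds and that $\mathcal M$ has a $\rho$-chart at $w_0$ with $\rho\ge\Lambda\tau\alpha$. Every $(\epsilon,\delta)$-DP IFO algorithm that solves PL minimization on $\mathcal M$ under Assumption 1 satisfies (2), with $\kappa=L\tau$.*

**Remark 1.** Additional data reduces these bounds only through the logarithms. Some restriction on $\delta$ is necessary, because any algorithm that uses only $k$ uniformly random records is $(0,k/n)$-DP.

**Outline of the proof.** The hard loss consists of $T$ rounds. In each round the algorithm must assemble a word of nearly $d$ bits from the records. By fingerprinting (Tardos, 2008; Bun et al., 2014), a word assembled from far fewer than $\sqrt d$ records identifies one of them.

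The obstacle is that the output has no room for $T$ such words. We therefore let all rounds share one workspace, and make the loss exchange each word for a short label. A successful output must contain labels for nearly all rounds. The labels look random to the algorithm, but each one encodes a fingerprinting score of its word.

The main work is to realize this exchange by a smooth loss without creating stationary points that are easy to find. We borrow hidden directions from Carmon et al. (2020), a tube surrounded by backward flow from Hirsch et al. (1989), and a collision argument from generic groups (Shoup, 1997). Hiding a tracing attack from the algorithm goes back to Dwork et al. (2009) and Ullman (2013).

## 4 Construction of the hard loss

Put $\lambda=\lceil\log_2(nd)\rceil$. We call a quantity *polylogarithmic* if it is at most $C\lambda^C$. We assume that $n$ and $d$ exceed a sufficiently large polylogarithmic quantity, and that $Q\le nd$. Set
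$$K=2^{10\lambda},\qquad H=21\lambda,\qquad B=\lfloor d/(C\lambda^3)\rfloor,\qquad R=\sqrt{d/(C\lambda)},$$
with large constants $C$. The free parameters are integers $1\le T\le R/8$ and $1\le m\le n$. We write $\theta=m/n$.

Record $i$ consists of its index and $T$ *rows* $z_{i,t}\in\{\pm1\}^B$. The variable is $w=(h,X,y)$. The workspace $(h,X)$ takes at most $d/2$ coordinates, and $y$, which stores labels, takes the rest.

Fix a smooth nondecreasing function $\chi$ that equals $0$ exactly on $(-\infty,0]$ and $1$ exactly on $[1,\infty)$. Let $\operatorname{hub}(u)=\sqrt{1+u^2}-1$. Let $\operatorname{cap}_a(u)=u-(u-a)_+^2/(2a)$ for $u\le2a$, and $\operatorname{cap}_a(u)=3a/2$ for $2a\le u\le\infty$.

### 4.1 Keys

For each $t\le T$ and $b\le B$, draw two independent random sign vectors $\mathbf k^\pm_{t,b}$ of dimension $d_0=\lceil C\lambda\rceil$, normalized to unit length. We call them *keys*. Write $x\in\mathbb R^{d_x}$, where $d_x=2d_0B$, as $x=B^{-1/2}(\xi_b^+,\xi_b^-)_{b\le B}$. For a fixed round $t$, put
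$$D_b^\pm=|\xi_b^\pm-\mathbf k_{t,b}^\pm|^2,\qquad\psi_b^\pm=2(1-4D_b^\pm)_+^2,\qquad\omega_b=(1-\psi_b^+-\psi_b^-)_+ .$$
For a row $z\in\{\pm1\}^B$, define
$$g_{t,z}(x)=\frac1B\sum_b\Big[\omega_b^2\big(1+\operatorname{cap}_9(D_b^{z_b})\big)+\sum_\pm(|\xi_b^\pm|-1)_+^2\Big].$$
Let $g_t$ be the same expression without the $\operatorname{cap}_9$ term. All these functions have the same zero set, on which every position $b$ is near at least one of its two keys. The row $z$ determines which key the gradient points to.

**Lemma 3.** *The functions $g_t$ and $g_{t,z}$ are $C$-smooth. They satisfy $g_t\le g_{t,z}\le15g_t$, $g_{t,z}\le15+|x|^2$ and $|x|\le\sqrt2+\sqrt{g_t}$. At each $x$ there is a vector $\dot x$, the same for all $z$, with*
$$|\dot x|^2\le36g_t,\qquad|\dot x-x|\le6,\qquad\langle\nabla g_{t,z},\dot x\rangle\ge g_t/8 .$$

### 4.2 Magnification

A single position has weight $1/B$ in $g_t$, so an approximately stationary point may ignore it. To prevent this, we magnify $x$ by the factor $2^H$ inside a bounded region.

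**Lemma 4.** *There is a smooth map $E:\mathbb R^{d_x}\to\mathbb R^{d_E}$, with $d_E\le C\lambda d_x$, such that everywhere $\|\mathrm D^kE\|\le C$ for $0\le k\le3$ and $|\mathrm DE\,\xi|\ge|\xi|/2$.*

For $h\in\mathbb R$, define
$$\mathcal E_h(x)=\Big(x,\ \big(\chi(h-l+1)E(2^lx)\big)_{l=1}^H\Big),\qquad M(h)=1+\sum_{l=1}^H2^{l-1}\chi(h-l+1).$$
The variable $X$ lives in the target space of $\mathcal E_h$, which has dimension at most $C\lambda^3B$.

**Lemma 5.** *There is an absolute constant $c_1\in(0,1)$ with the following property. On the open set*
$$U=\{h<0\}\cup\{\operatorname{dist}(X,\mathcal E_h(\mathbb R^{d_x}))<c_1\},$$
*the function $x\mapsto|X-\mathcal E_h(x)|$ has a unique minimizer $\hat x(h,X)$. This minimizer is smooth, with first and second derivatives at most $C/M(h)$. The first and second derivatives of $\varrho=X-\mathcal E_h(\hat x)$ are at most $C$.*

On $U$, put $e_{t,z}=M^2g_{t,z}(\hat x)+|\varrho|^2$ and $e_t=M^2g_t(\hat x)+|\varrho|^2$. Outside $U$, set both to $\infty$. By Lemma 3, $e_t\le1$ implies $|X|\le R_1$ for some $R_1=C\sqrt H\ge6$. Let
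$$c_0=c_1^2/120,\qquad\bar e=15+(R_1+1)^2,\qquad\beta=c_0/(3\bar e\|\chi'\|_\infty).$$
Fix a smooth nondecreasing $\vartheta:\mathbb R\to[1,H+10]$ with $\vartheta'=1$ on $[-4,H+2]$ and $|\vartheta'|,|\vartheta''|\le C$. Define
$$\Xi(h,e)=\vartheta(h)\big(\operatorname{cap}_{30c_0}(e)-c_0\big)+\beta\chi(-h-1)\operatorname{cap}_{\bar e}(e),$$
$$G_{t,z}=\Xi(h,e_{t,z}),\qquad\Gamma_t=\chi(h-H)\,\chi(2-e_t/c_0).$$
Descent on $G_{t,z}$ increases $h$ while $e_{t,z}$ is small. When $e_{t,z}$ is large, it returns to negative $h$, where $x$ can move freely. To keep the workspace bounded, we use
$$V(h,X)=\Lambda_1\operatorname{hub}\big(\operatorname{dist}((h,X),\mathcal K)\big),\qquad\mathcal K=[-3,H+1]\times\{|X|\le R_1\}.$$

**Lemma 6.** *The supremum norm, Lipschitz constant and smoothness constant of $G_{t,z}$ are polylogarithmic. Those of $\Gamma_t$ are at most $C$. There are polylogarithmic $\Lambda_1$ and $1/\gamma$ such that every average $\bar G_t$ of functions $G_{t,z}$ satisfies $|\nabla(\bar G_t+V)|\ge\gamma$ wherever $\Gamma_t\ne1$.*

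Where $\Gamma_t\ne0$ we have $g_t(\hat x)\le4^{-H}$, and so $\omega_b\le1/2$ at *every* position.

### 4.3 Labels

Let $o_b(x)=\frac12+\psi_b^+-\psi_b^-$. Draw $A_{t,b,k}$ and $J_{t,b}$ independently and uniformly from $\{1,\dots,K\}$. For a parameter $s\in\{-1,0,1\}^{T\times B}$, to be chosen later, put
$$\mathsf r_t(x)=\sum_b\sum_{k=1}^KA_{t,b,k}\,\chi(Ko_b-k+1),\qquad\mathsf S_t(x)=\sum_bs_{t,b}\big(2\chi(Ko_b-J_{t,b}+1)-1\big).$$
The score $\mathsf S_t$ changes only when some $o_b$ crosses a short hidden interval. The number $\mathsf r_t$ changes across every such interval, which prevents a search for the hidden one.

The *labels* of round $t$ are the integer triples $v=(t,r,S)$ with $0\le r\le BK^2$ and $|S|\le B$. They form a set $\mathcal V_t$, and there are at most $2^{25\lambda}$ labels in all. With $\phi(u)=\chi(u+1)-\chi(u)$, define
$$N_v(h,X)=\Gamma_t\,\phi(\mathsf r_t(\hat x)-r)\,\phi(\mathsf S_t(\hat x)-S).$$
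Then $\sum_{v\in\mathcal V_t}N_v=\Gamma_t$, and at most four terms of this sum are nonzero.

Give each label an independent normalized random sign vector $\mathbf a_v$ in the space of $y$. Set
$$p_v=\langle\mathbf a_v,y\rangle,\qquad P_t=\sum_{v\in\mathcal V_t}(p_v-1)_+^2,\qquad P_-=\sum_v(-p_v-1)_+^2 .$$
Round $t$ is *labelled* at $w$ if $|y|<3R$ and $P_t>0$. The workspace is assigned to rounds by the weights
$$\pi_t=\chi(2-P_t)\,\chi\Big(1-\sum_{t'<t}\chi(4-P_{t'})\Big).$$
On the support of $\pi_t$ we have $P_t\le2$ and $P_{t'}\ge3$ for all $t'<t$. These supports are therefore disjoint.

### 4.4 The loss

Draw independent uniform $m$-element subsets $I_t$ and $I_v$ of $\{1,\dots,n\}$, one for each round and one for each label. Fix a smooth nonincreasing function $\Upsilon$ that equals $-p$ for $p\in[-2,2]$ and is constant on each side of $[-3,3]$. Define
$$f_i^\circ=\operatorname{hub}\big(\sqrt{P_-}\big)-\Lambda_2\sum_t\operatorname{cap}_4(P_t)+\frac1\theta\sum_t\pi_t\Big[\mathbf 1_{i\in I_t}G_{t,z_{i,t}}+\varsigma\sum_{v\in\mathcal V_t}\mathbf 1_{i\in I_v}N_v\Upsilon(p_v)\Big],$$
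$$f_i(w)=V(h,X)+\Lambda_3\operatorname{hub}\big((|y|-R)_+\big)+\chi(3-|y|/R)\,f_i^\circ .\tag{3}$$
The polylogarithmic quantities $\Lambda_2,\Lambda_3,1/\varsigma$ are fixed in Appendix A.4. We write $F$ and $F^\circ$ for the averages over $i$.

Call the random draw *regular* if the following two conditions hold.

- $|\langle\mathbf a_v,\mathbf a_{v'}\rangle|\le1/R$ for all $v\ne v'$.
- For every vector $\nu$ with at most $20R^2$ nonzero entries,
$$\tfrac12|\nu|^2\le\Big|\sum_v\nu_v\mathbf a_v\Big|^2\le2|\nu|^2 .\tag{4}$$

A normalized random sign matrix with $d'$ rows and $N$ columns satisfies (4) for all $k$-sparse vectors with probability at least $1-2e^{-cd'}$, provided $d'\ge Ck\log N$ (Baraniuk et al., 2008). Together with Hoeffding's inequality, this shows that the draw is regular except with probability $2^{-8\lambda}$.

**Claim 7.** *There is a polylogarithmic $\Lambda_0$ such that the following hold for every regular draw, every $s$, and all rows.*

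1. *Each $f_i$ is $\Lambda_0(\theta^{-1}+\sqrt T)$-Lipschitz and $\Lambda_0/\theta$-smooth, and $|f_i(w)|\le\Lambda_0(\theta^{-1}+T+|w|)$.*
2. *We have $F^*\le-T$, and a minimizer has norm at most $8\sqrt T$. The excess $F(w)-F^*$ is at least the number of unlabelled rounds and at most $\Lambda_0(T+|w|)$.*
3. *Suppose that $|\nabla F(w)|<1/\Lambda_0$. Then $|y|<3R$. If moreover at most $R^2/200$ labels have $|p_v|\ge1$, then all rounds are labelled.*
4. *If $|w|\le R$, then $F(w)-F^*\le\Lambda_0(T+|w|)|\nabla F(w)|^2$.*

### 4.5 From optimization to fingerprinting

Run an algorithm on (3). For each round that is labelled at its output, pick a uniformly random $v\in\mathcal V_t$ with $p_v>1$, and let $\widehat S_t$ be its third entry. Put $\widehat S_t=0$ for the other rounds. For a fixed loss, this is post-processing of the output. Let $\delta_0=2^{-6\lambda}$.

**Claim 8.** *For every algorithm making at most $Q$ calls, there is a randomized procedure that does not depend on $s$, reads rows one at a time, and outputs words $\hat z_t\in\{\pm1\}^B\cup\{0\}$. It reads at most $4\theta Q$ distinct rows in expectation.*

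*For every $s$ and all rows, the procedure can be coupled with the algorithm so that, except with probability $\delta_0$:*

1. *the draw is regular, and $\hat z_t\ne0$ exactly for the labelled rounds;*
2. *$\widehat S_t=\langle s_t,\hat z_t\rangle$ for all $t$;*
3. *each nonzero $\hat z_{t,b}$ equals $z_{i,t,b}$ for some $i$.*

*Furthermore, the probability that the output has $|y|<3R$ and more than $800\theta Q$ labels with $|p_v|\ge1$ is at most $0.01+\delta_0$.*

Privacy of the output thus constrains every score of the words, although the algorithm never releases them.

**Claim 9.** *Let $\epsilon\le\log n$ and $\delta\le n^{-1.1}$. Suppose that an algorithm is $(\epsilon,\delta)$-DP on (3) for every $s$ and every regular draw. Suppose also that, for $s=0$ and all rows, the expected fraction of unlabelled rounds at its output is at most $0.35$. Then*
$$Q\ge\frac{cT\sqrt B}{\theta\log^{3/2}n}.$$

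Theorems 1 and 2 follow from Claims 7–9 by rescaling (Appendix A.7).

## 5 Private Riemannian variance reduction with matching complexity

Algorithm 1 uses the dyadic gradient differences of tree-based Private Spider (Arora et al., 2023; see also Asi et al., 2021). That method makes a single pass in Euclidean space. We reuse records by subsampling, and we transport each estimate directly from its parent in the tree.

Let $q\ge2$, $\epsilon\le1$ and $0<\delta\le1/2$. For a large constant $C$, set
$$\bar\lambda=C\log(nd/\delta),\quad N=\lceil32\kappa\rceil,\quad j_0=\lceil\log_2q\rceil,\quad\eta=\frac{\alpha}{8L},\quad\sigma=\frac{\alpha}{\bar\lambda^2\sqrt d},$$
and $b_j=\min\{n,\lceil\bar\lambda^32^j(\sqrt d+2^j)\rceil\}$. The tangent Gaussian $\mathcal N_w(0,\sigma^2)$ has independent $\mathcal N(0,\sigma^2)$ coordinates in any orthonormal basis of $T_w\mathcal M$.

> **Algorithm 1: Private Riemannian variance reduction on a tree**
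>
> For $k=0,\dots,N$:
>
> 1. Let $j$ be the largest integer $j\le j_0$ such that $2^j$ divides $k$.
> 2. Draw a uniform set $\mathcal I$ of $b_j$ indices, and draw $\xi_k\sim\mathcal N_{w_k}(0,\sigma^2)$.
> 3. If $j=j_0$, set $u_k=\frac1{b_j}\sum_{i\in\mathcal I}\operatorname{grad}f(w_k;z_i)+\xi_k$.
> 4. Otherwise, with $k'=k-2^j$, set
> $$u_k=\mathrm{PT}^{w_{k'}\to w_k}u_{k'}+\frac1{b_j}\sum_{i\in\mathcal I}\big[\operatorname{grad}f(w_k;z_i)-\mathrm{PT}^{w_{k'}\to w_k}\operatorname{grad}f(w_{k'};z_i)\big]+\xi_k .$$
> 5. If $\|u_k\|\le3\alpha/4$ or $k=N$, return $w_k$. Otherwise set $w_{k+1}=\operatorname{Exp}_{w_k}(-\eta u_k/\|u_k\|)$.

For PL minimization, run Algorithm 1 successively for $l=1,\dots,j_0$, starting each run at the previous output. Run $l$ uses accuracy $\alpha_l=2^{j_0-l}\alpha$ and gap $4\tau\alpha_l^2$. In both cases we assume
$$n\epsilon\ge\bar\lambda^5\sqrt{dq(q+\kappa)}.\tag{5}$$

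### 5.1 Privacy guarantee

**Claim 10.** *Under Assumption 1 and (5), Algorithm 1 and its restarted version are $(\epsilon,\delta)$-DP.*

### 5.2 Utility guarantee

**Theorem 11.** *Suppose that Assumption 1 and (5) hold on a complete manifold. With probability at least $2/3$, Algorithm 1 solves the stationarity problem and its restarted version solves PL minimization. Each uses $\widetilde O\big((\sqrt d+q)(\kappa+q)\big)$ IFO calls.*

### 5.3 Discussion: what variance reduction can save

1. **Tightness.** Suppose that the hypotheses of the upper and lower bounds hold, and that
$$q\le\sqrt d,\qquad q\le\kappa\le\min\{q\sqrt d,\ q^3\}.$$
Then the optimal gradient complexity is $\widetilde\Theta(\kappa\sqrt d)$. Non-private variance reduction needs $\widetilde O(\kappa q)$ calls (Fang et al., 2018). For stationary points with unit constants, the displayed range is exactly $d\ge\alpha^{-2}$. This is the whole range in which the privacy term of Theorem 11 dominates. We do not determine the complexity outside the displayed range.

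2. **Passes over the data.** Take unit constants and $n^{2/3}\le d\le n^2$. By Theorem 1, a private algorithm with $\widetilde O(n)$ calls can only guarantee $\alpha=\widetilde\Omega((\sqrt d/n)^{1/2})$.

3. **DP-RSVRG.** Under the PL condition, Utpala et al. (2023, Theorem 8) state excess risk $\widetilde O(dL\tau^2L_0^2/(n\epsilon)^2)$. In flat space their call count is $\widetilde O(n+\kappa n^{2/3})$, including full gradients. Take $\epsilon=1$, $\delta=n^{-2}$, $d=n^{3/2}$ and $\kappa=n^{2/7}$. This count is then $\widetilde O(n)$, while $q=\widetilde\Theta(n^{3/28})$ and Theorem 2 requires $\widetilde\Omega(n^{29/28})$ calls. No private algorithm can therefore have both guarantees on our PL class. Our instance is PL only on a ball, so it does not address a global PL assumption.

**Table 1.** Stationary points for $L=L_0=\Delta=\epsilon=1$ and $d\ge\alpha^{-2}$, with logarithms omitted.

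| Result | Records | IFO calls |
|---|---|---|
| Spider, not private (Fang et al., 2018) | any | $\alpha^{-3}$ |
| Private SpiderBoost (Arora et al., 2023) | $\sqrt d/\alpha^{3/2}$ | $\sqrt d/\alpha^{5/2}$ |
| Tree-based Private Spider, population risk (Arora et al., 2023) | $\sqrt d/\alpha^2$ | $\sqrt d/\alpha^2$ |
| Algorithm 1 | $\sqrt d/\alpha^{3/2}$ | $\sqrt d/\alpha^2$ |
| Lower bound, Theorem 1 | any $n$ satisfying (1) | $\sqrt d/\alpha^2$ |

## 6 Conclusion

In high dimension, and in the parameter range above, private nonconvex optimization costs about $\sqrt d$ gradient evaluations for each step of gradient descent. Variance reduction attains this cost without dependence on curvature, and hiding the iterates does not lower it. Our construction relies on nonconvexity, so it leaves the corresponding question for nonsmooth convex losses untouched.

## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

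R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

J. Blocki, H. Fichtenberger, E. Grigorescu, and T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262, 2024.

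M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.

A. Han, B. Mishra, P. Jawanpuria, and J. Gao. Differentially private Riemannian optimization. arXiv:2205.09494, 2022.

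M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

M. Menart, E. Ullah, R. Arora, R. Bassily, and C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. *ALT*, 2024.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. *COLT*, 2024.

V. Shoup. Lower bounds for discrete logarithms and related problems. *EUROCRYPT*, 1997.

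G. Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 2008.

J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. *STOC*, 2013.

S. Utpala, A. Han, P. Jawanpuria, and B. Mishra. Improved differentially private Riemannian optimization. *TMLR*, 2023. Theorem numbers refer to the submitted version.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*, 2017.

H. Zhang, S. Reddi, and S. Sra. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. *NeurIPS*, 2016.

## A Proofs

We repeatedly use the fact that a nonnegative $C$-smooth function $g$ satisfies $|\nabla g|^2\le2Cg$. In particular, a product with a vanishing nonnegative cutoff contributes neither a value nor a gradient.

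### A.1 Proof of Lemma 3

Each bracket in $g_{t,z}$ and $g_t$ is $C$-smooth in its own block $(\xi_b^+,\xi_b^-)$. This gives smoothness in $x$. The three comparisons follow from $\omega_b\le1$, from $\operatorname{cap}_9\le13.5$, and from the triangle inequality.

Fix a position and drop its index. Let $\mathbf n(\xi)$ be $\xi$ minus its projection onto the unit ball, so that $|\mathbf n(\xi)|=(|\xi|-1)_+$. Define $\dot x$ blockwise by
$$\dot\xi^\pm=\mathbf n(\xi^\pm)+\omega\,\mathbf 1_{D^\pm\le9}\,(\xi^\pm-\mathbf k^\pm).$$
Then $|\dot\xi^\pm|^2\le2|\mathbf n(\xi^\pm)|^2+18\omega^2$ and $|\dot\xi^\pm-\xi^\pm|\le4$. These give the two norm bounds.

The keys lie in the unit ball, so $\langle\mathbf n(\xi^\pm),\xi^\pm-\mathbf k^\pm\rangle\ge0$. Along $\dot x$, the derivative of $|\mathbf n|^2$ is therefore at least $2|\mathbf n|^2$, and $\dot D^\pm\ge2\omega D^\pm\mathbf 1_{D^\pm\le9}$. In particular, every factor in the bracket is nondecreasing. If $\omega>0$, there are two cases.

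- **$\omega\ge1/2$.** Then $\psi^z\le1/2$, so $D^z\ge1/8$. If $D^z\le9$, differentiating the cap contributes at least $\omega^2/8$. Otherwise $|\xi^z|>2$, so $|\mathbf n(\xi^z)|^2\ge1\ge\omega^2$.
- **$0<\omega<1/2$.** One of $\psi^\pm$ lies in $(1/4,1)$. For that sign, $D\ge0.07$ and $-\mathrm d\psi/\mathrm dD\ge5.6$. Hence $\dot\omega\ge\omega/2$, which contributes at least $\omega^2$.

In all cases the derivative of the bracket is at least $\frac18(\omega^2+\sum_\pm|\mathbf n(\xi^\pm)|^2)$. Average over $b$. ∎

### A.2 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $\mathbf u$ be uniform on $\{\pm1\}^{d_x}$. Regard
$$\Phi(x)=(\cos\langle\mathbf u,x\rangle,\ \sin\langle\mathbf u,x\rangle)$$
as an element of the finite-dimensional space $L^2(\mathbf u;\mathbb R^2)$. For unit vectors $\xi_j$,
$$\|\mathrm D^k\Phi(x)[\xi_1,\dots,\xi_k]\|^2=\mathbb E\prod_j\langle\mathbf u,\xi_j\rangle^2 .$$
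This equals $1$ for $k=1$. It is at most $C$ for $k\le4$, by the inequalities of Hölder and Khintchine.

Let $\mathcal T$ be the set of these derivative vectors for $0\le k\le3$. It is bounded by $C$. Since $\Phi$ is periodic in each coordinate, $\mathcal T$ has a $u$-net of size $(C\sqrt{d_x}/u)^{4d_x}$ for every $u\le1$. Dudley's inequality gives $\mathbb E\sup_{a\in\mathcal T}|\langle\mathbf g,a\rangle|\le C\sqrt{\lambda d_x}$ for a standard Gaussian vector $\mathbf g$.

For a standard Gaussian matrix $\mathbf G$ with $d_E$ rows, the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_{a\in\mathcal T}\big||\mathbf Ga|-\sqrt{d_E}\,|a|\big|\le C\,\mathbb E\sup_{a\in\mathcal T}|\langle\mathbf g,a\rangle| .$$
With $d_E=\lceil C\lambda d_x\rceil$, some realization of $\mathbf G/\sqrt{d_E}$ thus changes all these norms by at most $1/2$. Take $E=\mathbf G\Phi/\sqrt{d_E}$. ∎

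*Proof of Lemma 5.* For $h<0$ we have $\mathcal E_h(x)=(x,0)$, and the claims are immediate. In general, Lemma 4 gives
$$\|\partial_h^j\mathrm D_x^k\mathcal E_h\|\le CM^k\quad(1\le j+k\le3),\qquad|\mathrm D_x\mathcal E_h\,\xi|\ge M|\xi|/4 .$$
It also gives a constant $c_2$ such that $|E(a)-E(a')|\ge|a-a'|/4$ whenever $|a-a'|\le c_2$. Apply this to the largest $l$ with $1\le l\le\min\{h,H\}$ and $2^l|x-x'|\le c_2$. If there is no such $l$, use the first block of $\mathcal E_h$. We obtain
$$|\mathcal E_h(x)-\mathcal E_h(x')|\ge c\min\{1,M|x-x'|\}.$$

Minimizers exist because $\mathcal E_h$ is proper. If the distance from $X$ to the image is below $c_1$, any two minimizers are within $Cc_1/M$ of each other. On the segment between them the residual is at most $Cc_1$. There, half the Hessian of the squared distance is
$$\mathsf H=\mathsf D^\top\mathsf D-\langle X-\mathcal E_h,\mathrm D_x^2\mathcal E_h\rangle,\qquad\mathsf D=\mathrm D_x\mathcal E_h .$$
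For small $c_1$ we have $\mathsf H\succeq(M^2/32)I$, so the minimizers coincide.

Uniqueness and properness make $\hat x$ continuous. Apply the implicit function theorem to $\mathsf D^\top(X-\mathcal E_h)=0$ near a given $h_0$, in the variable $M(h_0)x$. In this variable, all derivatives involved and the inverse Hessian are bounded by $C$. This gives the bounds on $\hat x$, and the chain rule gives those on $\varrho$. ∎

### A.3 Proof of Lemma 6

**Regularity.** We have $|M'|,|M''|\le CM$ and $|\nabla g_{t,z}|\le C\sqrt{g_t}$. By Lemma 5, wherever $e_t\le1$ or $h<0$, the functions $e_t$ and $e_{t,z}$ are locally $C$-smooth, with gradients at most $C\sqrt{e_t}$.

Where $h>-1$ and $e_t>60c_0$, the function $G_{t,z}$ depends only on $h$, and $\Gamma_t=0$. This region contains a neighborhood of the complement of $U$. The regularity claims follow.

**A common ascent direction.** On $U$, take $\dot x$ from Lemma 3 at $\hat x$, and put
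$$\dot X=\varrho+\mathsf D(\mathsf D^\top\mathsf D)^{-1}\mathsf H\dot x .$$
We have $\mathsf D^\top\varrho=0$, $\mathrm D_X\hat x=\mathsf H^{-1}\mathsf D^\top$ and $\nabla_X|\varrho|^2=2\varrho$. Hence, for every $z$,
$$\langle\nabla_Xe_{t,z},\dot X\rangle=M^2\langle\nabla g_{t,z},\dot x\rangle+2|\varrho|^2\ge e_t/8,\qquad|\dot X|^2\le Ce_t .\tag{6}$$
For $h<0$ we also have $|\dot X-X|\le6$.

**The gradient bound.** Choose $\Lambda_1\ge2+2\sup|\nabla G_{t,z}|$. This settles all points at distance at least $1$ from $\mathcal K$. At the remaining points, $\vartheta'=1$ and $|X|\le R_1+1$. Let $\bar\Xi_e\ge0$ and $\bar\Xi_h$ denote the averages over $z$ of the partial derivatives of $\Xi$ at $(h,e_{t,z})$.

Suppose that $\bar\Xi_e>0$. Then $\langle\nabla_XV,\dot X\rangle\ge0$, for the following reason. If $h\ge0$, then $e_t\le1$, so $|X|\le R_1$ and $\nabla_XV=0$. If $h<0$ and $|X|>R_1\ge6$, then $\langle X,\dot X\rangle\ge0$.

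By (6), it follows that $|\nabla_X(\bar G_t+V)|\ge c\sqrt{e_t}\,\bar\Xi_e$. Also $|\partial_h\bar G_t-\bar\Xi_h|\le C\sqrt{e_t}\,\bar\Xi_e$. Therefore
$$|\nabla(\bar G_t+V)|\ge c\max\big\{\sqrt{e_t}\,\bar\Xi_e,\ |\bar\Xi_h+\partial_hV|\big\}.$$
This also holds when $\bar\Xi_e=0$, with the first term read as zero. Now distinguish four cases.

- If $e_t\ge2c_0$ and $h\ge-2$, then $\bar\Xi_h\ge c_0/2$ and $\partial_hV\ge0$.
- If $e_t\ge2c_0$ and $h<-2$, then all $e_{t,z}\le\bar e$, so $\bar\Xi_e\ge\beta$.
- If $c_0/30\le e_t\le2c_0$, then all $e_{t,z}\le30c_0$, so $\bar\Xi_e\ge1$.
- If $e_t<c_0/30$ and $h\le H+1$, then $\bar\Xi_h\le-c_0/2$ and $\partial_hV\le0$.

Each case gives an inverse polylogarithmic lower bound. At every other point, $e_t<c_0/30$ and $h>H+1$, so $\Gamma_t=1$. ∎

### A.4 Proof of Claim 7

**Choice of constants.** The functions $\mathsf r_t$ and $\mathsf S_t$ are $CK^2B$-Lipschitz and $CK^3B$-smooth. Where $\Gamma_t\ne0$ we have $M=2^H\ge K^2B$. By Lemma 5, each $N_v$ is therefore $C$-Lipschitz and $C$-smooth. Write
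$$W_t=\bar G_t+\varsigma\sum_{v\in\mathcal V_t}N_v\Upsilon(p_v),$$
where $\bar G_t$ averages over $i\in I_t$. Then
$$F^\circ=\operatorname{hub}\big(\sqrt{P_-}\big)-\Lambda_2\sum_t\operatorname{cap}_4(P_t)+\sum_t\pi_tW_t .$$
Choose $\varsigma=c\gamma$ so that the second term of $W_t$ has $(h,X)$-gradient at most $\gamma/2$. Choose $\Lambda_2\ge1+(1+\|\chi'\|_\infty)\sup|W_t|$.

For $|y|\le3R$, inequality (4) shows that at most $18R^2$ labels have $|p_v|\ge1$, and that $P_-\le2|y|^2$. Hence $|F^\circ|\le C\Lambda_2R$. Choose $\Lambda_3=C\Lambda_2$ so that
$$\varpi:=\Lambda_3\operatorname{hub}'\big((|y|-R)_+\big)-\chi'(3-|y|/R)F^\circ/R$$
is at least $1$ for $|y|\ge2R$. Note that $\varpi=0$ for $|y|\le R$, and that $\varpi\ge0$ everywhere.

**Part 1.** First treat the $p_v$ as independent variables. The sum $\sum_t\operatorname{cap}_4(P_t)$ separates over rounds, so it is $C$-smooth and $C\sqrt T$-Lipschitz. The sum $\Sigma$ inside $\pi_t$ is likewise $C$-smooth. It satisfies $|\nabla\Sigma|^2\le C\Sigma\le C$ on the support of $\pi_t$. Thus $\pi_t$ is $C$-Lipschitz and $C$-smooth. The same holds for $\operatorname{hub}(\sqrt{P_-})$.

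Near any point with $|y|\le3R$, at most one $\pi_t$ is nonzero, and at most $18R^2+9$ of the $p_v$ matter. By (4), passing from these variables to $y$ changes the bounds by a constant factor.

Finally, the cutoff in (3) has first and second derivatives at most $C/R$ and $C/R^2$. Also, $|f_i^\circ|$ is at most a polylogarithmic multiple of $\theta^{-1}+T+|y|$. Since $T\le R$, part 1 follows.

**Part 2.** A round with $P_t<2$ has $6-\operatorname{cap}_4(P_t)\ge4$, and $\pi_t\ne0$ requires $P_t<2$. Therefore
$$F^\circ+6\Lambda_2T\ge3\Lambda_2\,\#\{t:P_t<2\}.$$
Moreover $F\ge\min\{F^\circ,0\}$ everywhere, and $F\ge0$ for $|y|\ge3R$. So $F+6\Lambda_2T$ is at least the number of unlabelled rounds.

Pick one label $v_t$ for each round, and take $(h,X)=0$ and $y=5\sum_t\mathbf a_{v_t}$. Regularity gives $|y|\le8\sqrt T\le R$, $p_{v_t}\ge4$, and $|p_v|\le1$ for all other labels. At this point $F=-6\Lambda_2T$, which is therefore $F^*$. The upper bound on $F-F^*$ follows term by term.

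**Part 3.** If $|y|\ge3R$, then $|\nabla_yF|=\varpi\ge1$. So let $|y|<3R$.

By the choice of $\Lambda_2$, the partial derivative $\partial F^\circ/\partial P_t$ is always nonpositive, and it is at most $-1$ when $P_t\le4$. Thus $\nu_v=-\partial F^\circ/\partial p_v$ is a sum of nonnegative contributions from $P_t$, $P_-$ and $\Upsilon$. It vanishes when $p_v\ge4$. It also vanishes when $|p_v|<1$, with at most four exceptions. We have
$$\nabla_yF=\chi(3-|y|/R)\,\mathbf g+\varpi\,y/|y|,\qquad\mathbf g=-\sum_v\nu_v\mathbf a_v .$$

Under the hypothesis of part 3, $\nu$ has at most $R^2/128$ nonzero entries. By (4),
$$\langle\mathbf g,y\rangle\ge-4\|\nu\|_1\ge-R|\mathbf g|/2 .$$
So for $|y|\ge R$, the angle between $\mathbf g$ and $y$ is at most $120^\circ$. It follows that $|\nabla_yF|\ge1/\sqrt2$ for $|y|\ge2R$, and that
$$|\nabla_yF|\ge|\nu|/2\qquad\text{for }|y|\le2R.\tag{7}$$
For $|y|\le R$ we have $\varpi=0$, so (7) needs no hypothesis on the number of labels.

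Now suppose that $|y|\le2R$ and that some $P_t\le4$.

- If some $P_t\in[1,4]$, then $|\nu|\ge2\sqrt{P_t}\ge2$.
- If $P_-\ge1$, then $|\nu|\ge1/\sqrt2$.
- Otherwise, let $t$ be the first round with $P_t<1$. Then $\pi_t=1$ nearby, and $|p_v|<2$ for all $v\in\mathcal V_t$. If $\Gamma_t\ne1$, Lemma 6 gives an $(h,X)$-gradient of at least $\gamma/2$. If $\Gamma_t=1$, then $\nu_v\ge\varsigma N_v$ gives $|\nu|\ge\varsigma/2$.

In each case $|\nabla F|$ is at least inverse polylogarithmic. A smaller gradient therefore forces $P_t>4$ for all $t$.

**Part 4.** If some $P_t\le4$, combine the gradient bound just proved with part 2. Otherwise all $\pi_t$ vanish nearby, and
$$F-F^*=V+\operatorname{hub}\big(\sqrt{P_-}\big)+2\Lambda_2\sum_t\operatorname{cap}_4'(P_t)^2,$$
$$|\nu|^2=\operatorname{hub}'\big(\sqrt{P_-}\big)^2+4\Lambda_2^2\sum_tP_t\operatorname{cap}_4'(P_t)^2 .$$
The claim follows from (7) and the inequality $\operatorname{hub}(u)\le(1+u)\operatorname{hub}'(u)^2$, applied to the first two terms. ∎

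### A.5 Proof of Claim 8

A query $(i,w)$ is *in round $t$* if $|y|<3R$ and $\pi_t\ne0$. Such a query *touches* $v\in\mathcal V_t$ if $N_v\ne0$. It *issues* $v$ if in addition $i\in I_v$. We modify the real run in two steps.

**Experiment 1: unissued labels are ignored.** Compute $P_t$ and $P_-$ using only the labels issued by earlier queries, both at queries and at the output. Until $v$ is issued, $\mathbf a_v$ is independent of the run. At any point with $|y|<3R$ chosen up to that time, Hoeffding's inequality gives
$$\mathbb P[|p_v|\ge1]\le2e^{-d/(36R^2)} .$$
Take a union bound over all labels and the $Q+1$ points. Except with probability $2^{-8\lambda}$, no such event occurs. Experiment 1 then agrees with the real run.

Call a query in round $t$ a *hit* if $\Gamma_t\ne0$ and $Ko_b(\hat x)\in(J_{t,b}-1,J_{t,b})$ for some $b$. When $s=0$, Experiment 1 does not depend on $J$. In that case a hit has probability at most $QB/K$.

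Consider a query with $\Gamma_t\ne0$ that is not a hit. Define its word by $\hat z_b=1$ if $Ko_b\ge J_{t,b}$, and $\hat z_b=-1$ otherwise. Let $\mathsf r_t^\circ$ be $\mathsf r_t$ without the terms $k=J_{t,b}$. At this query, the identities
$$\mathsf S_t=\langle s_t,\hat z\rangle,\qquad\mathsf r_t=\mathsf r_t^\circ+\sum_{b:\hat z_b=1}A_{t,b,J_{t,b}}\tag{8}$$
hold for both values and gradients.

**Experiment 2: labels are formal.** Stop at the first hit. Otherwise, let a query with $\Gamma_t\ne0$ touch the *formal labels* $(t,r^\circ,\hat z)$, $r^\circ\in\mathbb Z$, for which $\phi(\mathsf r_t^\circ-r^\circ)\ne0$. There are at most two of them, and each has weight $\Gamma_t\phi(\mathsf r_t^\circ-r^\circ)$. Each formal label receives its own independent vector and subset when first touched. Queries are answered as in Experiment 1.

This experiment uses neither $s$ nor the numbers $A_{t,b,J_{t,b}}$. By (8), a formal label corresponds to the label
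$$\Big(t,\ r^\circ+\sum_{b:\hat z_b=1}A_{t,b,J_{t,b}},\ \langle s_t,\hat z\rangle\Big).$$
A *collision* occurs if two distinct touched formal labels give the same first two entries. This is impossible if their words agree. If their words differ, it has conditional probability at most $1/K$ given the run. So a collision has probability at most $2Q^2/K$.

Couple Experiments 1 and 2 by assigning the same vectors and subsets in order of first touch, and by sharing all other randomness. For every $s$, they agree until a hit or a collision. Taking $s=0$ shows that Experiment 2 has a hit with probability at most $(QB+2Q^2)/K$. Hence, for every $s$, the experiments agree except with probability $(QB+4Q^2)/K\le5\cdot2^{-8\lambda}$.

**The procedure.** Run Experiment 2. For each round labelled at the output, choose a uniformly random issued formal label of that round with $p_v>1$, and output its word. Output $0$ for the other rounds, and for all rounds after a hit. The couplings and the probability of regularity give parts 1 and 2.

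For part 3, call the key $\mathbf k^\pm_{t,b}$ *absent* if its sign occurs in no row at $(t,b)$. An absent key enters the run only through $\psi_b^\pm$. Replacing these terms by zero makes the run independent of the absent keys.

For fixed $\xi$, the event $|\xi-\mathbf k|\le1/2$ requires an angle of at most $30^\circ$, so it has probability at most $e^{-3d_0/8}$. Thus the replacement changes the run with probability at most $QTBe^{-3d_0/8}\le2^{-8\lambda}$.

After the replacement, any query that touches a label has $\omega_b\le1/2$. If the minus key is absent, this forces $o_b\ge1$ and $\hat z_b=1$. If the plus key is absent, it forces $o_b\le0$ and $\hat z_b=-1$. This proves part 3. The exceptional probabilities sum to less than $\delta_0$.

**Counting reads and labels.** Suppose that independent uniform $m$-subsets are probed adaptively for membership, ignoring repeated probes. Each of the first $n/2$ probes of a set succeeds with conditional probability at most $2\theta$. A set probed more than $n/2$ times yields at most $m$ successes, which is at most $2\theta$ times its number of probes. So $k$ probes yield at most $4\theta k$ successes in expectation.

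Each query probes at most one set $I_t$, and needs a row only on success. It probes at most two label sets. The expected numbers of rows read and labels issued are therefore at most $4\theta Q$ and $8\theta Q$. Outside the exceptional event, only issued labels have $|p_v|\ge1$ at an output with $|y|<3R$. Markov's inequality gives the last assertion. ∎

### A.6 Proof of Claim 9

The prior below is a variant of the one used by Peter et al. (2024). Separating read rows from unread rows follows Menart & Nikolov (2025).

Draw independent biases $\mu_{t,b}$. Each equals $1$ or $-1$ with probability $1/4$ apiece. Otherwise it equals $\tanh u$, with $u$ uniform on $[-\log n,\log n]$. Given $\mu$, draw independent signs $z_{i,t,b}$ with mean $\mu_{t,b}$. Run the procedure of Claim 8, and put
$$Y=\sum_{i,t}\mathbb E\langle\hat z_t,\ z_{i,t}-\mu_t\rangle .$$

**Lower bound on $Y$.** Let $\mathsf m_{t,b}(\mu)=\mathbb E[\hat z_{t,b}\mid\mu_{t,b}=\mu]$, viewed as a polynomial in $\mu$. Differentiating the likelihood gives
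$$\mathbb E\Big[\hat z_{t,b}\sum_i(z_{i,t,b}-\mu)\ \Big|\ \mu_{t,b}=\mu\Big]=(1-\mu^2)\,\mathsf m_{t,b}'(\mu).$$
The right side is the derivative of $\mathsf m_{t,b}(\tanh u)$ in $u$. At $u=\pm\log n$, all $n$ signs equal $\pm1$ except with probability at most $1/n$. Hence
$$Y\ge\frac1{4\log n}\sum_{t,b}\big(\mathsf m_{t,b}(1)-\mathsf m_{t,b}(-1)-4/n\big).$$
By Claim 8(3),
$$\tfrac14\big(\mathsf m_{t,b}(1)-\mathsf m_{t,b}(-1)\big)\ge\tfrac12-\mathbb P[\hat z_t=0]-2\delta_0 .$$
The average of $\mathbb P[\hat z_t=0]$ over $t$ is at most $0.36$. Therefore $Y\ge TB/(8\log n)$.

**Upper bound on $Y$.** Fix $i$. Given $\mu$, let $z_i'$ and $z_i''$ be independent copies of the rows of record $i$. Put
$$s=(z_i-z_i')/2,\qquad Y_{i,t}=\langle s_t,\hat z_t\rangle,\qquad a=\sqrt{8B\log n}.$$
Then $Y=2\sum_{i,t}\mathbb EY_{i,t}$.

If row $(i,t)$ is unread, exchanging $z_{i,t}$ with $z'_{i,t}$ preserves the run and negates $Y_{i,t}$. That event therefore contributes zero to the expectation, and
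$$\mathbb EY_{i,t}\le a\,\mathbb P[\text{row }(i,t)\text{ is read}]+B\,\mathbb P[Y_{i,t}>a].$$

Let $\hat z''$ be the output when $z_i$ is replaced by $z_i''$. The procedure does not use $s$, so $\hat z''$ is independent of $s$ given $\mu$. Hoeffding's inequality gives $\mathbb P[\langle s_t,\hat z_t''\rangle>a]\le n^{-4}$.

Now condition on $z,z_i',z_i''$, which fixes $s$. For each regular draw, apply privacy to the event $\widehat S_t>a$, using the same loss on both datasets. Average over the draw and the rows, and apply Claim 8(1)–(2) on each side. This gives
$$\mathbb P[Y_{i,t}>a]\le e^\epsilon(n^{-4}+\delta_0)+\delta+\delta_0\le2n^{-1.1}.$$
Summing over $i$ and $t$,
$$\frac{TB}{8\log n}\le Y\le8\theta Q\sqrt{8B\log n}+4n^{-0.1}TB .$$
The last term is absorbed once $n$ exceeds an absolute constant. ∎

### A.7 Proofs of Theorems 1 and 2

The right side of (2) is at most $nd$, so we may assume $Q\le nd$. Enlarge $\Lambda_0$ so that $\Lambda_0\ge C\lambda$ for a large $C$, and put $\Lambda_*=\Lambda_0^{10}$. Set
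$$q'=\frac{\min\{q,\kappa\}}{\Lambda_*},\qquad m=\lceil n/q'\rceil,\qquad T=\Big\lfloor\frac{\min\{\sqrt d,\ q^2,\ \theta\kappa\}}{\Lambda_*}\Big\rfloor .$$
By (1), we have $q'/2\le1/\theta\le q'$ and $1\le T\le R/8$. Moreover,
$$\frac1\theta+\sqrt T\le\frac{2q}{\Lambda_0^5},\qquad\frac{\min\{\kappa,q\sqrt d,q^3\}}{4\Lambda_*^2}\le\frac T\theta\le\frac\kappa{\Lambda_*}.\tag{9}$$
It therefore suffices to show that $\theta Q\ge T\sqrt d$ up to a polylogarithmic factor.

In both proofs, a call to the rescaled loss can be answered with at most one call to (3). The given algorithm thus yields an algorithm for (3).

*Proof of Theorem 1.* Take $w_0=0$ and
$$\tilde f_i(w)=a\ell\,f_i(w/\ell),\qquad a=2\Lambda_0\alpha,\qquad\ell=\frac{a\Lambda_0}{\theta L}.$$
For a regular draw, Claim 7 and (9) show that $\tilde f_i$ is $L$-smooth and $L_0$-Lipschitz. The initial gap is at most
$$a\ell\Lambda_0T=\frac{4\Lambda_0^4\alpha^2T}{\theta L}\le\Delta .$$
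A successful output has $|\nabla F|\le1/(2\Lambda_0)$.

If $800\theta Q>R^2/200$, then $\theta Q\ge cd/\lambda\ge T\sqrt d$, and we are done. Otherwise, Claims 7(3) and 8 show that all rounds are labelled except with probability $1/3+0.01+2\delta_0\le0.35$. Claim 9 completes the proof. ∎

*Proof of Theorem 2.* Put $R'=\Lambda_0^4T\le R/2$ and $f_i'(w)=\chi(2-|w|/R')f_i(w)$, with average $F'$. By Claim 7(1), the Lipschitz and smoothness bounds increase by at most a constant factor.

We have $F'=F$ on the ball of radius $R'$, which contains a minimizer of $F$. Also $F'\ge\min\{F,0\}$. Hence $\inf F'=F^*$. If $F'(w)-F^*\le T/100$, then $F'(w)<0$, and so $F(w)\le F'(w)$. At most $T/100$ rounds are then unlabelled.

Set $a=\Lambda_0^3\alpha$ and $\ell=\tau a/(8\Lambda_0R')$. Then $2R'\ell=\Lambda_0^2\tau\alpha/4<\rho$. Define
$$\tilde f_i(w)=a\ell\,f_i'(\varphi(w)/\ell),$$
extended by zero outside the chart.

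By Definition 2 and (9), this function is $L_0$-Lipschitz. Its smoothness constant is at most
$$\frac{Ca\Lambda_0}{\theta\ell}+\frac{Ca\Lambda_0(\theta^{-1}+\sqrt T)}{\rho}\le\frac{C'\Lambda_0^6T}{\theta\tau}\le L .$$
Where $|\varphi|\le R'\ell$, Claim 7(4) gives
$$\tilde F-\tilde F^*\le\frac{8\Lambda_0R'\ell}{a}\|\operatorname{grad}\tilde F\|^2=\tau\|\operatorname{grad}\tilde F\|^2 .$$
This region contains the geodesic ball of radius $R'\ell/2$ around $w_0$. That ball is large enough, because
$$\tau\big(\tilde F(w_0)-\tilde F^*\big)\le\tau a\ell\Lambda_0T=8(R'\ell/\Lambda_0)^2 .$$

Finally, $\tau\alpha^2\le a\ell T/100$. The expected fraction of unlabelled rounds is therefore at most $1/3+0.01+\delta_0\le0.35$, and Claim 9 applies. ∎

### A.8 Proofs of Claim 10 and Theorem 11

At a step of level $j$, each summand in the batch average has norm at most $2^j\alpha$. For $j=j_0$ this follows from the Lipschitz bound. For $j<j_0$ it follows from smoothness and $\operatorname{dist}(w_k,w_{k'})\le2^j\eta$. There are at most $N/2^j+1$ steps of level $j$. By (5), both $j_0$ and $\log(N+1)$ are $O(\log n)$.

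*Proof of Claim 10.* We use three standard facts.

- The Gaussian mechanism with sensitivity $D$ is $(\epsilon_1,\delta_1)$-DP when $\epsilon_1=D\sqrt{2\log(1.25/\delta_1)}/\sigma<1$ (Dwork & Roth, 2014).
- Running it on $b$ of the $n$ records, chosen uniformly, gives $(2b\epsilon_1/n,\delta_1)$-DP (Balle et al., 2018).
- An adaptive composition of $(\epsilon_k,\delta_k)$-DP steps with $\epsilon_k\le1$ is $\big(2\Sigma+\sqrt{2\Sigma\log(1/\delta')},\ \delta'+\sum_k\delta_k\big)$-DP, where $\Sigma=\sum_k\epsilon_k^2$ (Kairouz et al., 2015).

Given the earlier estimates, step $k$ is a subsampled Gaussian mechanism in a fixed tangent space, with sensitivity $2^{j+1}\alpha/b_j$. Take $\delta'=\delta/2$, and divide the other half of $\delta$ equally among the steps. Then $\epsilon_1\le\bar\lambda^{5/2}2^j\sqrt d/b_j<1$, using (5) when $b_j=n$. After subsampling, $\epsilon_k\le2\bar\lambda^{5/2}2^j\sqrt d/n$. Hence
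$$\Sigma\le C\bar\lambda^5\,dq(q+\kappa)/n^2 .$$
Restarts multiply this bound by at most $Cj_0$. In both cases, (5) and composition give $(\epsilon,\delta)$-DP. ∎

*Proof of Theorem 11.* The sampling error of a step is zero if $b_j=n$. Otherwise its expected norm is at most $2^j\alpha/\sqrt{b_j}$. Exchanging one sampled index changes this norm by at most $2^{j+1}\alpha/b_j$.

Apply Azuma's inequality to the sampling error and Gaussian concentration to the noise, with a union bound over all steps and restarts. With probability at least $2/3$, every step introduces a new error of norm at most
$$C\alpha\sqrt{\log n}/\bar\lambda^{3/2}\le\frac{\alpha}{8(j_0+1)} .$$
The level strictly increases from $k$ to its parent $k'$. So the error of $u_k$ is a sum of at most $j_0+1$ isometrically transported errors, and $\|u_k-\operatorname{grad}F(w_k)\|\le\alpha/8$ throughout.

Write $g_k=\|\operatorname{grad}F(w_k)\|$. If $\|u_k\|\le3\alpha/4$, then $g_k\le\alpha$. Otherwise $g_k\ge5\alpha/8$, and smoothness gives
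$$F(w_{k+1})\le F(w_k)-\eta(g_k-\alpha/4)+L\eta^2/2\le F(w_k)-\eta g_k/2 .\tag{10}$$
Each move lowers $F$ by more than $\alpha^2/(32L)$, so the norm test succeeds before $k=N$. The number of calls is at most
$$\sum_{j\le j_0}2(N/2^j+1)\,b_j=\widetilde O\big((\sqrt d+q)(\kappa+q)\big).$$

For PL minimization, (10) shows that a move of length $\eta$ from a point of the PL ball lowers $\sqrt{F-F^*}$ by at least $\eta/(4\sqrt\tau)$. By induction, the total path length over all restarts is at most $4\sqrt{\tau(F(w_0)-F^*)}$. All iterates thus stay in the ball.

The initial gap is at most $\tau L_0^2\le4\tau\alpha_1^2$. Run $l$ ends with gap at most $\tau\alpha_l^2$, which is the gap assumed by run $l+1$. The last run ends with gap at most $\tau\alpha^2$. Each run has $L\Delta/\alpha_l^2=4\kappa$ and $L_0/\alpha_l\le q$, which gives the stated number of calls. ∎
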